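\documentclass[11pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm,tikz,fullpage,times}

\newcommand{\N}{\mathbb{N}}
\newcommand{\CalL}{\mathcal{L}}
\newcommand{\It}{\mathbf{It}}
\newcommand{\Inf}{\mathbf{Inf}}
\newcommand{\Ex}{\mathbf{Ex}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\Conv}{\mathbf{Conv}}
\newcommand{\Caut}{\mathbf{Caut}}
\newcommand{\NU}{\mathbf{NU}}
\newcommand{\SNU}{\mathbf{SNU}}
\newcommand{\Dec}{\mathbf{Dec}}
\newcommand{\SDec}{\mathbf{SDec}}
\newcommand{\WMon}{\mathbf{WMon}}
\newcommand{\Mon}{\mathbf{Mon}}
\newcommand{\SMon}{\mathbf{SMon}}
\newcommand{\ps}{\mathrm{pos}}
\newcommand{\ngt}{\mathrm{neg}}
\newcommand{\inseg}{\sqsubseteq}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title[The Complete Map of Iterative Learning from Informant]{U-Shapes and other Learning Restrictions:\\ The Complete Map of Iterative Learning from Informant}
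\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An iterative learner computes each hypothesis from its previous hypothesis and one new datum. For learning from text, all pairwise relations between the nine standard restrictions on such learners are known. In particular, by a theorem of Case and Moelius, an iterative learner never has to unlearn a correct conjecture. Khazraei, K\"otzing and Seidel left open what happens for learning from informant, that is, from positive and negative data.

We determine all pairwise relations in this setting. The theorem of Case and Moelius fails: U-shapes are necessary. Moreover, weak monotonicity is restrictive and decisiveness is strictly more restrictive than non-U-shapedness, while conservative, strongly decisive and strongly non-U-shaped learning coincide. The three semantic separations come from one lemma, which reduces diagonalization against iterative learners to a finite game.

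We also give the complete map for indexable families. There every iterative learner can be made total, decisive and weakly monotonic.
\end{abstract}

\maketitle

\section{Introduction}

In inductive inference an algorithm receives more and more information about a formal language, a computably enumerable set of natural numbers, and has to find a description of it. For example, a learner might conjecture the set of all numbers until it is told that $7$ does not belong to the target, and then switch to $\N\setminus\{7\}$. Following Gold \cite{Gol67}, the learner is successful if its conjectures converge to one correct program. The information comes either from a \emph{text}, which lists the members of the language, or from an \emph{informant}, which labels every number as a member or a non-member.

Gold's learners may consult all past data. An \emph{iterative} learner \cite{Wie76,LZ96} sees only its last hypothesis and the current datum. It can code data into the hypothesis, but since it has to converge, it must eventually let almost everything pass unrecorded.

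A basic question about a learning model is which kinds of seemingly wasteful behavior are in fact necessary. The best known example is a \emph{U-shape}: the learner finds the target, abandons it, and finds it again. This pattern is observed in child language acquisition, and its necessity has been studied in many models, see the survey \cite{CC13}. Forbidding U-shapes is one of nine standard restrictions, and a list of all pairwise relations between them is called a \emph{map}. For learners with full memory, the map is known both from text \cite{KP14} and from informant \cite{AKS18}. For iterative learning from text, Case and Moelius \cite{CM08} proved that U-shapes are unnecessary, and Jain, K\"otzing, Ma and Stephan \cite{JKMS16} completed the map. U-shapes can be avoided in all three settings \cite{BCM08,AKS18,CM08}.

The fourth setting is iterative learning from informant. Here monotonicity \cite{LZ92} and conservativeness \cite{JLZ07} were shown to be restrictive in the study of indexable families. Khazraei, K\"otzing and Seidel \cite{KKS20} collected the known relations, showed that cautious and strongly non-U-shaped learning are restrictive too, and asked for the complete map. It remained open, among other things, whether non-U-shapedness, decisiveness or weak monotonicity is restrictive at all. We complete the map, both for arbitrary classes and for indexable families, see Figure~\ref{fig:maps}. Of the four settings, this turns out to be the only one in which U-shapes are necessary.

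\begin{figure}[h]
\centering
\begin{tikzpicture}[scale=0.95,every node/.style={font=\small}]
\node (t) at (0,0) {$\T$};
\node (nu) at (-2.7,-1) {$\NU$};
\node (dec) at (-2.7,-2) {$\Dec$};
\node (w) at (-0.8,-2) {$\WMon$};
\node (m) at (1,-2) {$\Mon$};
\node (ca) at (2.6,-2) {$\Caut$};
\node (c) at (-2.2,-3.6) {$\Conv=\SDec=\SNU$};
\node (s) at (1.4,-3.6) {$\SMon$};
\draw (t)--(nu); \draw (nu)--(dec); \draw (dec)--(c);
\draw (t)--(w); \draw (w)--(c); \draw (t)--(m); \draw (t)--(ca);
\draw (s)--(dec); \draw (s)--(w); \draw (s)--(m); \draw (s)--(ca);
\begin{scope}[xshift=8.6cm]
\node (t2) at (0,0) {$\T=\NU=\Dec=\WMon$};
\node (c2) at (-2.1,-2) {$\Conv=\SDec=\SNU$};
\node (m2) at (1,-2) {$\Mon$};
\node (ca2) at (2.6,-2) {$\Caut$};
\node (s2) at (1.8,-3.6) {$\SMon$};
\draw (t2)--(c2); \draw (t2)--(m2); \draw (t2)--(ca2);
\draw (s2)--(m2); \draw (s2)--(ca2);
\end{scope}
\end{tikzpicture}
\caption{Iterative learning from informant, for arbitrary classes (left) and for indexable families (right). Every line is a strict inclusion from bottom to top. Nodes not joined by an ascending path are incomparable. $\T$ stands for no restriction.}
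\label{fig:maps}
\end{figure}

In Section~\ref{sec:restrictions} we define the restrictions and state the two maps. Section~\ref{sec:normal} contains the positive results. The three syntactic restrictions $\Conv$, $\SDec$ and $\SNU$ coincide, and for indexable families neither decisiveness nor weak monotonicity costs any learning power. In Section~\ref{sec:indexable} we give the separations that indexable families can witness. In particular, even a strongly monotonically learnable indexable family need not be learnable in a strongly non-U-shaped way.

The main separations are in Section~\ref{sec:semantic}. They rest on an asymmetry between positive and negative data. A text learner can enumerate the members of its conjecture on which it would change its mind, and the proof in \cite{CM08} uses this. The non-members on which an informant learner would change its mind cannot be enumerated in general. We use such non-members to steer one learner between several conjectures, while every competing learner is forced to keep fixed hypotheses for them. This is done once, in the Script Lemma, after which each separation is a game with two numbers and at most four moves. Section~\ref{sec:proof} proves the lemma, and Section~\ref{sec:assemble} assembles the maps.

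We begin in Section~\ref{sec:prelim} with notation and two facts about data that a learner ignores.

\section{Iterative Learners and Informants}\label{sec:prelim}

We fix an acceptable numbering $\varphi$ of the partial computable functions and write $W_p$ for the domain of $\varphi_p$, see \cite{Rog67}. A \emph{language} is a set $W_p$, and $p$ is an \emph{index} for it. All hypotheses are interpreted as such indices. A class $\{L_j\mid j\in\N\}$ is an \emph{indexable family} if ``$x\in L_j$'' is decidable in $x$ and $j$. We write $\langle\cdot\rangle$ for a computable injective coding of finite objects with decidable range, such that a code exceeds every number occurring in the object.

A \emph{datum} is a pair $(x,b)\in\N\times\{0,1\}$. It is \emph{positive} if $b=1$, it is \emph{negative} if $b=0$, and it \emph{mentions} $x$. The \emph{data of} a set $A$ are the pairs $(x,f_A(x))$, where $f_A$ is the characteristic function. A sequence is \emph{consistent with} $A$ if it consists of data of $A$. An \emph{informant} for $L$ is an infinite sequence $I$ listing exactly the data of $L$, and $I[t]$ is its initial segment of length $t$. For a sequence $\sigma$, the numbers in its positive and negative data form the sets $\ps(\sigma)$ and $\ngt(\sigma)$. We write $\sigma\tau$ for concatenation and $\sigma\inseg\tau$ if $\sigma$ is an initial segment of $\tau$.

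An \emph{iterative learner} $M$ is given by a partial computable update function $h_M$ with values in $\N$, via
\[
M(\varnothing)=\,?\qquad\text{and}\qquad M(\sigma\xi)=h_M(M(\sigma),\xi).
\]
As in \cite{CM08,JKMS16}, the symbol $?$ means that there is no conjecture before the first datum. Remark~\ref{rem:initial} treats the variant with an initial conjecture. We write $N_e$ for the learner whose update function has program $e$. A learner is \emph{total} if it is defined on every finite sequence consistent with some set. It \emph{learns} $L$ if, on every informant for $L$, it is always defined and converges to an index for $L$. It learns a class if it learns every member.

We describe learners by \emph{states}. A state is a finite object which is updated computably and from which the conjectured set can be enumerated. By padding, the state can be coded into the hypothesis, so that changes of state are exactly the mind changes.

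\begin{definition}
A learner $M$ \emph{ignores} a datum $\xi$ \emph{at} $\sigma$ if $M(\sigma\xi)$ and $M(\sigma)$ are defined and equal. A datum is \emph{covered} by $\sigma$ if it occurs in $\sigma$ or $M$ ignores it at some $\tau\inseg\sigma$. A \emph{locking sequence} for $M$ on $L$ is a sequence $\sigma$ consistent with $L$ such that $W_{M(\sigma)}=L$ and $M$ ignores all data of $L$ at $\sigma$.
\end{definition}

If $M$ learns $L$, then every finite sequence consistent with $L$ extends to a locking sequence, by the argument of Blum and Blum \cite{BB75}. The next two lemmas express that an ignored datum can be inserted without the learner noticing.

\begin{lemma}\label{lem:hide}
Let $M$ learn $L$, let $\sigma$ be consistent with $L$, and let $X$ be a finite set of data of $L$ covered by $\sigma$.
\begin{enumerate}
\item If $J$ lists exactly the data of $L$ outside $X$, then $M$ converges on $\sigma J$ to an index for $L$.
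\item If $M$ ignores at $\sigma$ all data of $L$ outside $X$, then $W_{M(\sigma)}=L$.
\end{enumerate}
\end{lemma}
\begin{proof}
Insert each member of $X$ that does not occur in $\sigma$ at a place in $\sigma$ where $M$ ignores it. This turns $\sigma J$ into an informant for $L$ and affects no later hypothesis. This proves (1), and (2) follows.
\end{proof}

\begin{lemma}\label{lem:chain}
Let $M$ learn $L$, and let $\sigma_0,\sigma_1,\ldots$ be consistent with $L$, each properly extending the one before. Let $X_n$ be a finite set of data of $L$ ignored at $\sigma_n$, and suppose that every datum of $L$ occurs in some $\sigma_n$ or some $X_n$. Then there is a finite set $E$ of data of $L$ such that, for all large $n$, we have $M(\sigma_n)=M(\sigma_{n+1})$, the set $E$ is covered by $\sigma_n$, and all other data of $L$ are ignored at $\sigma_n$.
\end{lemma}
\begin{proof}
In $\bigcup_n\sigma_n$ insert each $X_n$ after $\sigma_n$. This gives an informant for $L$, on which $M$ has converged by the end of some $\sigma_r$. Let $E$ consist of the data presented up to that point. Every other datum of $L$ is presented later and leaves the final hypothesis unchanged.
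\end{proof}

\section{Learning Restrictions}\label{sec:restrictions}

We consider the same nine restrictions as \cite{KP14,JKMS16,KKS20}.

\begin{definition}
Let $I$ be an informant for $L$, and put $h_t=M(I[t])$ and $H_t=W_{h_t}$. On $I$, the learner $M$ has one of the following properties if the stated condition holds for all $1\le r\le s\le t$.
\begin{enumerate}
\item $\Conv$, \emph{conservative} \cite{Ang80}: if $I[t]$ is consistent with $H_s$, then $h_s=h_t$.
\item $\WMon$, \emph{weakly monotonic} \cite{Jan91,Wie91}: if $I[t]$ is consistent with $H_s$, then $H_s\subseteq H_t$.
\item $\Mon$, \emph{monotonic} \cite{Jan91,Wie91}: $H_s\cap L\subseteq H_t$.
\item $\SMon$, \emph{strongly monotonic} \cite{Jan91,Wie91}: $H_s\subseteq H_t$.
\item $\Caut$, \emph{cautious} \cite{OSW86}: $H_t$ is not a proper subset of $H_s$.
\item $\Dec$, \emph{decisive} \cite{OSW82}: if $H_r=H_t$, then $H_r=H_s$.
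\item $\SDec$, \emph{strongly decisive} \cite{KP14}: if $H_r=H_t$, then $h_r=h_s$.
\item $\NU$, \emph{non-U-shaped} \cite{BCM08}: if $H_r=H_t=L$, then $H_r=H_s$.
\item $\SNU$, \emph{strongly non-U-shaped} \cite{CM11}: if $H_r=H_t=L$, then $h_r=h_s$.
\end{enumerate}
\end{definition}

We write $\T$ for the empty restriction. A class $\CalL$ belongs to $[\It\Inf\delta\Ex]$ if some iterative learner learns $\CalL$ and satisfies $\delta$ on all informants for members of $\CalL$. We abbreviate this collection to $[\delta]$, and juxtapose restrictions to require them of the same learner.

By the definitions, $\Conv$ implies $\SNU$ and $\WMon$; $\SDec$ implies $\SNU$ and $\Dec$; $\Dec$ implies $\NU$; and $\SMon$ implies $\Dec$, $\WMon$, $\Mon$ and $\Caut$. We will also use the following immediate fact about a learner $M$ that learns $L$ under $\SNU$:
\begin{equation}\label{eq:snu}
\text{every $\sigma$ consistent with $L$ and with $W_{M(\sigma)}=L$ is a locking sequence for $M$ on $L$.}
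\end{equation}

These are the main results.

\begin{theorem}[The complete map]\label{thm:map}
We have $[\Conv]=[\SDec]=[\SNU]$, and
\begin{gather*}
[\Conv]\subsetneq[\Dec]\subsetneq[\NU]\subsetneq[\T],\qquad [\Conv]\subsetneq[\WMon],\\
[\SMon]\subsetneq[\delta]\subsetneq[\T]\quad\text{for }\delta\in\{\Dec,\WMon,\Mon,\Caut\}.
\end{gather*}
No inclusions hold between the ten collections other than those following by transitivity. The same is true if only total learners are admitted, or only classes of recursive languages, or both.
\end{theorem}

\begin{theorem}[The map for indexable families]\label{thm:mapind}
Restricted to indexable families, we have
\[
[\Conv]=[\SDec]=[\SNU]\subsetneq[\Dec]=[\NU]=[\WMon]=[\T]
\]
and $[\SMon]\subsetneq[\delta]\subsetneq[\T]$ for $\delta\in\{\Mon,\Caut\}$. No inclusions hold other than those following by transitivity. The same is true for total learners.
\end{theorem}

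\section{Conservative and Decisive Learners}\label{sec:normal}

Both normal forms of this section turn a learner $M$ for a class $\CalL$ into a learner $N$ of the same shape. The idea of spoiling a conjecture once it is known not to be final is the poisoning technique, see \cite{CK10,KP14}.

If $\N\in\CalL$, fix a locking sequence $\rho$ for $M$ on $\N$. The learner $N$ stores a sequence $\sigma$, initially empty, and works in two phases.

\emph{The opening.} As long as all data are positive, $N$ appends each datum to $\sigma$ and conjectures $\{\langle\sigma,0\rangle\}$. There is one exception. If $\N\in\CalL$ and $\sigma$ comes to contain all data in $\rho$, then $N$ replaces $\sigma$ by $\rho\sigma$, conjectures $\N$, and discards further positive data. The first negative datum is appended to $\sigma$ and ends the opening.

Thus $N$ learns $\N$ if $\N\in\CalL$. The data discarded in the opening are ignored by $M$ at the sequence stored at that time. When we apply Lemma~\ref{lem:chain} below, we tacitly include that sequence as the first member of the chain.

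\emph{The guesses.} After the opening, $N$ goes through a series of \emph{guesses}. During a guess, $\sigma$ is fixed. A guess may \emph{end on} a datum $\xi$. The next guess then begins at once, with a proper extension of $\sigma$ that contains $\xi$ and consists of data already seen.

Each guess determines effectively an enumeration of a set $V$ consistent with $\sigma$, and a semidecidable event, the \emph{alarm}. Throughout the guess, $N$ conjectures the following set. Enumerate $V$ until the alarm sounds. If it does, stop, add $\ngt(\sigma)$, and finally add $\langle\sigma,t\rangle$, where $t$ is the maximum so far. In this case we call the conjecture \emph{spoiled}. An unspoiled conjecture equals $V$.

\begin{lemma}\label{lem:shape}
Suppose that whenever a guess ends on $\xi$, either its conjecture is spoiled or $\xi$ is not a datum of $V$. Then $N$ is decisive and weakly monotonic on every informant on which it is defined. If $N$ never changes its state within a guess, then it is also conservative and strongly decisive.
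\end{lemma}
\begin{proof}
Call each state of the opening and each guess a \emph{period}. When a period ends, its conjecture is inconsistent with the sequence then stored. Indeed, a singleton from the opening misses the first datum, the set $\N$ is given up on a negative datum, a spoiled conjecture contains $\ngt(\sigma)\neq\varnothing$, and for unspoiled conjectures this is the assumption. Stored data are never lost.

Next, let $G$ be the conjecture of one period and $G'$ that of a later one. We claim $G\ne G'$. If $G'$ is unspoiled or is the set $\N$ from the opening, then it is consistent with its stored sequence, while $G$ is not. Otherwise $G'$ is finite and its maximum codes its stored sequence. If $G$ is of this kind too, the maxima differ. If $G=\N$, it is infinite. In the remaining case $G$ is an unspoiled guess and $G'$ a spoiled one, and the number in the first negative datum lies in $G'\setminus G$.

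So $N$ never returns to an abandoned set, and abandons a set only when the data contradict it. All four properties follow.
\end{proof}

The analogue of the next theorem for texts is in \cite{JKMS16}. The new point is the treatment of negative data: a number that would cause a mind change as a negative datum is put into the conjecture.

\begin{theorem}\label{thm:syntactic}
$[\SNU]=[\Conv\,\SDec]$. The same holds for total learners.
\end{theorem}
\begin{proof}
Let $M$ learn $\CalL$ under $\SNU$. For a guess with stored sequence $\sigma$ and $b\in\{0,1\}$, let $C_b$ be the set of all $x$ such that $M(\sigma(x,b))$ and $M(\sigma)$ are defined and different. Let $S$ be the set of all $x\in W_{M(\sigma)}$ such that $M$ ignores $(x,1)$ at $\sigma$. Put
\[
V=\ps(\sigma)\cup\bigl((S\cup C_0)\setminus\ngt(\sigma)\bigr),
\]
and let the alarm sound if $C_0\cap C_1\neq\varnothing$. The learner $N$ discards a datum $\xi$ if it occurs in $\sigma$ or $M$ ignores it at $\sigma$. Otherwise, provided $M(\sigma\xi)$ is defined, the guess ends and the next one begins with $\sigma\xi$. If $M$ is total, so is $N$.

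If a guess ends on $(x,0)$, then $x\in C_0\setminus\ngt(\sigma)\subseteq V$. If it ends on $(x,1)$, then $x\in C_1$ and $x\notin\ps(\sigma)\cup S$, so $x\notin V$ or the alarm sounds. By Lemma~\ref{lem:shape}, $N$ is conservative and strongly decisive.

Consider an informant for $L\in\CalL\setminus\{\N\}$. Then $N$ is always defined, and every datum is stored or ignored by $M$ at the sequence stored when it arrives. The hypothesis of $M$ changes from each guess to the next, so by Lemma~\ref{lem:chain} there is a last guess. Its sequence $\sigma$ covers all data of $L$, and all but finitely many of them are ignored at $\sigma$. By Lemma~\ref{lem:hide}(2) we get $W_{M(\sigma)}=L$, and by \eqref{eq:snu} the sequence $\sigma$ is locking. Hence $S=L$, $C_0\subseteq L$ and $C_1\cap L=\varnothing$. So there is no alarm, and $V=L$.
\end{proof}

For indexable families we can guess the target itself, together with a bound on the data that still cause mind changes. Buffering the data below such a bound, and using large data as a clock, are ideas from \cite{CM08}.

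\begin{theorem}\label{thm:indexable}
Every indexable family in $[\T]$ is learned by a total iterative learner that is decisive and weakly monotonic.
\end{theorem}
\begin{proof}
Let $M$ learn $\CalL=\{L_j\mid j\in\N\}$. The learner $N$ counts its guesses and assigns pairs $(j,m)$ to them, following a computable list in which every pair occurs infinitely often. For a guess with sequence $\sigma$ and pair $(j,m)$, let $V=(L_j\cup\ps(\sigma))\setminus\ngt(\sigma)$. The alarm sounds if
\begin{enumerate}
\item[(a)] $\sigma$ is inconsistent with $L_j$, or
\item[(b)] some datum $(y,b)$ of $L_j$ with $y<m$ is not covered by $\sigma$, or
\item[(c)] some datum $(y,b)$ of $L_j$ with $y\geq m$ is not ignored at $\sigma$.
\end{enumerate}
It sounds \emph{by time $x$} if (a) or (b) holds, or (c) holds with $y\le x$. This is decidable: if (a) fails, all sequences in question are consistent with $L_j\in\CalL$, so $M$ is defined on them.

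During the guess, $N$ keeps a buffer $\alpha$, initially empty. Let $\xi=(x,b)$ arrive. If $\xi$ is not a datum of $L_j$, or the alarm sounds by time $x$, then the guess ends and the next begins with $\sigma\alpha\xi$. Otherwise, if $x<m$ and $\xi$ is not yet in $\alpha$, it is appended to $\alpha$. In all other cases it is discarded. Then $N$ is total and Lemma~\ref{lem:shape} applies. A discarded datum is already in $\alpha$ or, by (c), is ignored by $M$ at $\sigma$.

Consider an informant for $L\in\CalL\setminus\{\N\}$, and suppose that there are infinitely many guesses. Apply Lemma~\ref{lem:chain} to their sequences. Choose $j$ with $L_j=L$, and $m$ above all numbers mentioned in $E$. A sufficiently late guess with the pair $(j,m)$ has no alarm, and hence never ends. This is a contradiction.

So there is a last guess, say with $\sigma$ and $(j,m)$. Its buffer changes at most $m$ times, so $N$ converges. As arbitrarily large numbers arrive, the alarm never sounds. Thus $N$ conjectures $L_j$, and $W_{M(\sigma)}=L_j$ by Lemma~\ref{lem:hide}(2). The finitely many data of $L$ that arrived before the guess are covered by $\sigma$. Those that arrive during the guess are data of $L_j$, so they are covered too, and all but finitely many are ignored at $\sigma$. A second application of Lemma~\ref{lem:hide}(2) gives $W_{M(\sigma)}=L$. Hence $L_j=L$.
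\end{proof}

\section{Separations by Indexable Families}\label{sec:indexable}

The following separations are known \cite{LZ92,JLZ07,KKS20}. We include short proofs to keep the maps self-contained.

\begin{lemma}\label{lem:known}
There are indexable families in $[\Conv\,\Mon]\setminus[\Caut]$ and in $[\Conv\,\Caut]\setminus[\Mon]$. In both cases the learner is total.
\end{lemma}
\begin{proof}
The first family consists of $\N$ and all sets $\N\setminus\{x\}$. The learner conjectures $\N$ until it sees a datum $(x,0)$, and $\N\setminus\{x\}$ from then on. Every successful learner conjectures $\N$ on some positive sequence, and later a proper subset on an extension, so it is not cautious.

The second family consists of
\[
E=\{3i\mid i\in\N\},\quad E_n=\{3i\mid i<n\}\cup\{3n+1\},\quad E_{n,m}=E_n\cup\{3m,\,3\langle n,m\rangle+2\}\quad(m\ge n).
\]
The learner starts with $E$ and moves from $E$ to $E_n$ on $(3n+1,1)$. It moves to $E_{n,m}$ for good on $(3\langle n,m\rangle+2,1)$. This is conservative and cautious. Any successful learner conjectures $E$ on some $\sigma$ consistent with $E$. For large $n$ it conjectures $E_n$ on some $\tau\sqsupseteq\sigma$ consistent with $E_n$. For large $m$ the sequence $\tau$ is consistent with $E_{n,m}$, and the member $3m$ of this target has been dropped.
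\end{proof}

In \cite{KKS20} it is shown that $[\SNU]\subsetneq[\T]$. We strengthen this to an indexable family with a total and strongly monotonic learner. As in their proof, we hide a negative datum at a place where the learner is locked on another language.

\begin{theorem}\label{thm:smon}
There is an indexable family in $[\SMon]\setminus[\SNU]$. The learner is total.
\end{theorem}
\begin{proof}
Consider all codes $c=\langle e,\rho\rangle$, where $\rho$ is a finite sequence of negative data. \emph{Column $c$} consists of the numbers $a_s=\langle c,0,s\rangle$, $y_s=\langle c,1,s\rangle$ and $d_s=\langle c,2,s\rangle$ for $s\in\N$. None of them is mentioned in $\rho$. We suppress $c$ from the notation and let $Y=\{y_s\mid s\in\N\}$.

\emph{The family.} Put $t_0=0$ and $\sigma_0=\rho$. In round $n$, search for a proper extension $\sigma_{n+1}$ of $\sigma_n$, consistent with $Y$, such that
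\begin{itemize}
\item $\sigma_{n+1}$ mentions none of $a_{t_0},\ldots,a_{t_n}$, but every other number up to $n$;
\item $N_e$ ignores $(a_{t_n},0)$ at $\sigma_{n+1}$.
\end{itemize}
If one is found, choose $t_{n+1}$ larger than $t_n$, larger than the number of computation steps so far, and larger than every $s$ such that $\sigma_{n+1}$ mentions $a_s$, $y_s$ or $d_s$. The set $R$ of all $t_n$ that get defined is decidable uniformly in $c$. For $t\in R$ let
\[
K_t=\{y_s\mid s<t\}\cup\{a_s\mid s\ge t\text{ or }s\in R\}\cup\{d_t\}.
\]
The family $\CalL$ consists of $\varnothing$ and, for every column, the sets $Y$, $K_t$ and $K_t\cup\{y_s\}$ with $t\in R$ and $s\ge t$. It is indexable.

\emph{The learner.} For $r\in R\cup\{-1,\infty\}$, let $Y_r$ be the set of all $y_s$ such that no $t\in R$ satisfies $r<t\le s$. These sets increase with $r$, and $Y_{-1}=\varnothing$. The learner conjectures $\varnothing$ until a positive datum from some column $c$ arrives. It then enters the state $(c,Q,r)$ with $Q=\varnothing$ and $r=-1$, and treats this datum and all later ones as follows.
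\begin{itemize}
\item On $(a_s,0)$ it sets $r=\infty$ if $s\in R$. Otherwise it replaces $r$ by the maximum of $r$ and all $t\in R$ with $t\le s$.
\item On $(y_s,1)$ with $y_s\notin Y_r$ it adds $y_s$ to $Q$. On $(d_t,1)$ with $t\in R$ it adds $d_t$ to $Q$.
\end{itemize}
All other data are discarded. The conjecture is $Q\cup Y_r\cup\bigcup_{d_t\in Q}K_t$, which can only grow.

On an informant for $Y$, the value of $r$ settles on $\infty$ if $R$ is infinite, and on $\max R$ or $\infty$ if $R$ is finite. From then on $Y_r=Y$, and $Q\subseteq Y$ no longer changes. On an informant for $K_t$ or $K_t\cup\{y_s\}$ we always have $r<t$. Hence $Y_r\subseteq K_t$ and the state changes only finitely often. The number $d_t$ enters $Q$, and so does $y_s$ in the second case. So the learner learns $\CalL$.

\emph{The diagonalization.} Suppose that $N=N_e$ learns $\CalL$ under $\SNU$. Let $\rho$ be a locking sequence for $N$ on $\varnothing$, and consider column $\langle e,\rho\rangle$. In round $n$, the data $(a_{t_i},0)$ with $i\le n$ are covered by $\sigma_n$, because they are ignored at $\rho$. By Lemma~\ref{lem:hide}(1) there is an extension that satisfies the first search condition and on which $N$ conjectures $Y$. By \eqref{eq:snu} it satisfies the second condition too. So every round ends.

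Apply Lemma~\ref{lem:chain} with $X_0=\varnothing$ and $X_{n+1}=\{(a_{t_n},0)\}$. We obtain an $n$ such that $N$ ignores all but finitely many data of $Y$ at $\sigma_n$. Let $t=t_n$. The sequence $\sigma_n$ mentions no $a_s$ with $s\in R$, and no element of the column with subscript at least $t$. So it is consistent with $K_t$, and extends to a locking sequence $\tau$ for $N$ on $K_t$. Choose $s\ge t$ such that $\tau$ does not mention $y_s$ and $N$ ignores $(y_s,1)$ at $\sigma_n$. Lemma~\ref{lem:hide}(2) with $X=\{(y_s,1)\}$ gives $W_{N(\tau)}=K_t\cup\{y_s\}$. But $W_{N(\tau)}=K_t$, a contradiction.
\end{proof}

\section{U-Shapes, Weak Monotonicity and Decisiveness}\label{sec:semantic}

By Theorem~\ref{thm:indexable}, the remaining separations cannot be witnessed by indexable families. We obtain them from a game. Our side builds a list of sets, which will be the conjectures of our learner, and points to one of them as the target. The opposing learner has one fixed hypothesis for each of the first $k$ entries, and can respond only through what these hypotheses enumerate. Throughout, $k\geq1$ is fixed.

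\begin{definition}[Setting]
A \emph{setting} consists of a program for an iterative learner $N$, a finite nonempty set $D$, a pair $u,z$ of distinct numbers outside $D$, and nonempty finite sequences $\sigma_0\inseg\cdots\inseg\sigma_{k-1}$. We call $u$ and $z$ \emph{tokens} and put $F=\{u,z\}$. A sequence is \emph{neutral} if it is consistent with $D$ and mentions no token. We require the $\sigma_i$ to be neutral. We write $P_i=W_{N(\sigma_i)}$, with $P_i=\varnothing$ if $N(\sigma_i)$ is undefined.
\end{definition}

A neutral sequence is consistent with $D\cup A$ for every $A\subseteq F$.

\begin{definition}[Position, Script]
A \emph{position} $(A_0,\ldots,A_n;a)$ is a list of sets, called \emph{entries}, with an \emph{active} index $a\le n$. An index $j\le n$ is \emph{live} if $j<k$ or $j=n$. We require that
\begin{enumerate}
\item $A_j\subseteq F$ for every $j$, except that $A_j=\N$ is allowed if $j$ is not live;
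\item $a$ is live, and $A_j=A_a$ for all live $j\geq a$.
\end{enumerate}
A \emph{script} is an algorithm that, given any setting, enumerates a finite sequence of positions, its \emph{run}. The first position is output at once and has $n\ge k-1$. Each move may enlarge entries and choose a new active index. In addition it may either append entries or be a \emph{cut}, which deletes all entries after some index $i<k$ and sets $a=n=i$. No move follows a cut. The script need not announce that it has made its last move.
\end{definition}

\begin{lemma}[Script Lemma]\label{lem:script}
For every script there are a class $\CalL$ of recursive languages and a total iterative learner $M$ that learns $\CalL$, with the following properties.
\begin{enumerate}
\item[(A)] On every informant for a language $L\in\CalL$, the sets conjectured by $M$ form, up to immediate repetitions, a subsequence of $(\varnothing,L)$ or of
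\[
(\varnothing,\ D'\cup A_0,\ \ldots,\ D'\cup A_n).
\]
Here $(A_0,\ldots,A_n;a)$ is the last position of some run, $D'$ is a finite nonempty set disjoint from $F$, and $L=D'\cup A_a$. Moreover, $M$ conjectures $\N$ only after it has seen a negative datum.
\item[(B)] If an iterative learner $N$ learns $\CalL$, then there is a setting for $N$ such that the last position $(A_0,\ldots,A_n;a)$ of its run satisfies the following.
\begin{enumerate}
\item[(B1)] If there is no cut and $a<k$, then $P_a=D\cup A_a$. If there is a cut, then $P_a\cap F=A_a$.
\item[(B2)] If there is no cut, then $D\cup A_a\in\CalL$, and $W_{N(\tau)}=D\cup A_a$ for some neutral $\tau\sqsupseteq\sigma_{k-1}$.
\end{enumerate}
\end{enumerate}
\end{lemma}

We prove the lemma in Section~\ref{sec:proof}. In the three theorems below, the classes therefore consist of recursive languages and the learners are total. To verify a restriction for $M$ it suffices to inspect the positions of the script, since the sequence $(\varnothing,L)$ is strongly monotonic.

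\begin{theorem}[U-shapes are necessary]\label{thm:nu}
$[\Caut]\not\subseteq[\NU]$ and $[\Mon\,\WMon]\not\subseteq[\NU]$.
\end{theorem}
\begin{proof}
Let $k=1$. Let $B$ stand for $\{z\}$ in the first claim and for $\N$ in the second. The script starts with
\[
(\varnothing,\{z\};1)
\]
and searches for a neutral $\tau\sqsupseteq\sigma_0$ with $z\in W_{N(\tau)}$. If it finds one, it moves to
\[
(\{u\},B,\{u\};0).
\]

In the first position the conjectures of $M$ increase. In the second they are taken from $\varnothing$, $D'\cup\{u\}$, $D'\cup B$, $D'\cup\{u\}$, in this order, and the target is $D'\cup\{u\}$. For $B=\{z\}$ this is cautious. For $B=\N$ it is monotonic. It is then also weakly monotonic, because $\N$ is already inconsistent with the data when it is conjectured.

Let $N$ learn $\CalL$, and take the setting from (B). If the first position were the last, the search would succeed by (B2). So the second position is reached. Then $L=D\cup\{u\}$ is in $\CalL$, and $P_0=L$ by (B1). Extend the sequence $\tau$ found by the script to an informant for $L$. On it, $N$ conjectures $L$ after $\sigma_0$, then a set containing $z\notin L$ after $\tau$, and finally $L$ again.
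\end{proof}

\begin{theorem}\label{thm:wmon}
$[\Dec\,\Mon\,\Caut]\not\subseteq[\WMon]$.
\end{theorem}
\begin{proof}
Let $k=1$. The script proceeds as follows.
\begin{enumerate}
\item Start with $(\{u\};0)$, and wait until $D\cup\{u\}\subseteq P_0$.
\item Move to $(\{u\},\{z\};1)$, and wait until $P_0$ enumerates a number outside $D\cup F$.
\item Move to $(F,F;0)$.
\end{enumerate}
Only in the second position can the conjectures of $M$ fail to increase. There they are taken from $\varnothing$, $D'\cup\{u\}$, $D'\cup\{z\}$, and the last of these is the target. This is decisive, monotonic and cautious.

Let $N$ learn $\CalL$, and take the setting from (B). By (B1), the first wait ends and the third position is not reached. Hence $D\cup\{u\}\subseteq P_0\subseteq D\cup F$. By (B2) there is a neutral $\tau\sqsupseteq\sigma_0$ with $W_{N(\tau)}=D\cup\{z\}\in\CalL$. The sequence $\tau$ is consistent with $P_0$, but $u\in P_0\setminus W_{N(\tau)}$. So $N$ is not weakly monotonic on any informant for $D\cup\{z\}$ that extends $\tau$.
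\end{proof}

\begin{theorem}\label{thm:dec}
$[\NU\,\Mon]\not\subseteq[\Dec]$.
\end{theorem}
\begin{proof}
Let $k=3$. The script proceeds as follows.
\begin{enumerate}
\item Start with $(\varnothing,\varnothing,\varnothing;0)$, and wait until $D\subseteq P_0$.
\item Move to $(\varnothing,\varnothing,\{u\};2)$, and wait until $D\cup\{u\}\subseteq P_2$.
\item Move to $(A_0,A_1,A_2,A_3;a)=(\{u\},\{z\},\{u\},\varnothing;3)$. Wait for some $i\le2$ and some $x\in P_i\setminus(D\cup A_i)$.
\item If $x\notin F$, move to $(F,F,F,F;i)$. If $x\in F$, cut to
\[
(\{u\};0),\qquad(\{u\},\{z\};1)\qquad\text{or}\qquad(F,F,\{u\};2),
\]
according to whether $i$ is $0$, $1$ or $2$.
\end{enumerate}
In each of these positions, the entries equal to the active one form a final segment of the list, and the intersections $A_j\cap A_a$ increase with $j$. So $M$ is non-U-shaped and monotonic.

Let $N$ learn $\CalL$, and take the setting from (B). By (B1) the first two waits end, and step (4) is not reached, since $x\in P_i$ would contradict (B1) in either case. Hence
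\[
D\subseteq P_0\subseteq D\cup\{u\},\qquad u\notin P_1,\qquad P_2=D\cup\{u\}.
\]
By (B2) we have $D\in\CalL$. On an informant for $D$ extending $\sigma_2$, the learner $N$ conjectures $P_0$, $P_1$, $P_2$ and $D$, in this order. If $P_0=D$, it returns to $D$ after $P_2\neq D$. Otherwise $P_0=P_2\neq P_1$. In both cases $N$ is not decisive.
\end{proof}

\section{Proof for the Script Lemma}\label{sec:proof}

Fix a script. We first describe the idea. Each entry gets a \emph{tag}, and while an entry is active, fresh numbers receive its tag. Our learner follows the largest tag it has seen on a negative datum. Whenever the opponent is caught changing its mind, we restart the script. We then put the numbers with obsolete tags into the target, so that our learner never sees them as negative data. A successful opponent can be caught only finitely often, and the last run is the one promised in (B).

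\subsection*{The construction}
We carry out one construction for each code $c=\langle e,\rho\rangle$, where $\rho$ is a finite sequence of negative data. It maintains a finite set $D$, a token pair $F$, sequences $\sigma_0\inseg\cdots\inseg\sigma_{k-1}$, and a position $(A_0,\ldots,A_n;a)$ whose entries have tags $0=\ell_0<\cdots<\ell_n$. Every natural number receives one permanent tag, and for every tag $\ell$ we enumerate a set $U_\ell$. To \emph{retire} an entry means to delete it, to put all numbers carrying its tag into $D$, and never to use this tag again. Entry $0$ is never retired.

Let $m=2c+1$. Initially $D=\{m\}$ and every $\sigma_i$ is $\rho\,(m,1)$. All odd numbers and all numbers mentioned in $\rho$ have tag $0$.

The construction is divided into \emph{epochs}. An epoch begins by choosing two untagged numbers as tokens, giving them tag $0$, and starting the script on the current setting for $N_e$. Whenever the script outputs a position, it becomes the current one. Entries deleted by a cut are retired. Entries that have no tag yet receive new tags in increasing order, larger than all tags used before. When entry $j+1$ with $j\geq k$ receives its tag, we declare $\ell_{j+1}$ the \emph{successor} of $\ell_j$. At all times we enumerate $D\cup A_j$ into $U_{\ell_j}$, for every $j\le n$.

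For $i\le\min(n,k-1)$, the following data are called \emph{$i$-admissible}:
\begin{itemize}
\item $(x,1)$, if $x\notin\ngt(\sigma_i)$ and $x$ is even or equal to $m$;
\item $(x,0)$, if $x\notin D\cup F$ and $x$ carries none of the tags $\ell_{i+1},\ldots,\ell_n$.
\end{itemize}
In stage $s$ we give the tag $\ell_a$ to the least untagged number and run the script for one more step. Then we look for an $i$ and an $i$-admissible datum $\xi=(x,b)$ with $x\le s$, such that $N_e(\sigma_i\xi)$ and $N_e(\sigma_i)$ are computed within $s$ steps and differ. If there are any, we take the first such pair and \emph{restart at $i$}:
\begin{enumerate}
\item Retire all entries after $i$, and put $F$ into $D$. If $b=1$, put $x$ into $D$ as well.
\item Let $y$ be the least number not mentioned in $\sigma_i\xi$. Replace each of $\sigma_i,\ldots,\sigma_{k-1}$ by $\sigma_i\,\xi\,(y,f_D(y))$. Give tag $0$ to each of $x$ and $y$ that is untagged.
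\item Begin a new epoch, in which the entries $0,\ldots,i$ keep their tags.
\end{enumerate}

The following invariants hold at the beginning of each epoch and after each move of the script.
\begin{enumerate}
\item[(I1)] All numbers in $D\cup F$ or mentioned in some $\sigma_i$ are tagged. All numbers with retired tags are in $D$. The sets $D$ and $F$ are disjoint, and $m$ is the only odd number in their union.
\item[(I2)] For $i\le\min(n,k-1)$ we have $\rho\inseg\sigma_i$ and $\ps(\sigma_i)\subseteq D$. The numbers in $\ngt(\sigma_i)$ lie outside $D\cup F$ and have tags among $\ell_0,\ldots,\ell_i$.
\item[(I3)] For $j\le n$, the set committed to $U_{\ell_j}$ so far is exactly $D\cup A_j$.
\end{enumerate}
Invariant (I1) is clear, as tokens are fresh and get tag $0$. For (I2), consider a cut or restart at $i$. Retiring the entries after $i$ and adding $F$ puts no member of $\ngt(\sigma_i)$ into $D$, and neither does adding the number in an admissible positive datum. The number in an admissible negative datum stays outside the new $D$. Any tagged number outside the new $D$ has one of the tags $\ell_0,\ldots,\ell_i$, and this covers the new negative data. For (I3), entries only grow within an epoch. An entry that survives a restart has index less than $k$, so it is a subset of the old $F$ and hence of the new $D$. By (I1) and (I2), every epoch starts with a setting.

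\subsection*{The class and its learner}
If there are infinitely many epochs, let $L_c$ be the union of all values of $D$. Otherwise let $L_c=D'\cup A_a$, where $D'$ is the final value of $D$ and $(A_0,\ldots,A_n;a)$ is the final position. Unless the last run has a cut, $D'$ is the set $D$ of its setting. The class $\CalL$ consists of $\varnothing$ and all $L_c$. The only odd member of $L_c$ is $2c+1$.

The learner $M$ conjectures $\varnothing$ until it sees a datum $(2c+1,1)$ with $c$ a code as above, and then enters the state $(c,0)$. In state $(c,\ell)$ it conjectures the set $U_\ell$ of construction $c$. On a datum $(x,b)$ it computes
\[
\ell'=\begin{cases}\max(\ell,\text{tag of }x),&\text{if }b=0;\\ \ell,&\text{if }b=1.\end{cases}
\]
It replaces $\ell$ by the successor of $\ell'$ if one has been declared by stage $x$, and by $\ell'$ otherwise. Every number is eventually tagged, so $M$ is total. Clearly $M$ learns $\varnothing$.

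\subsection*{Proof of (A)}
Consider an informant for $L_c$.

\emph{Case 1: there are infinitely many epochs.} Let $i$ be least such that there are infinitely many restarts at $i$. Consider the construction after a restart at $i$ that is later than all restarts at smaller indices. No cut deletes entry $i$ from then on, since the next restart would be at a smaller index. So $\ell_0,\ldots,\ell_i$ are permanent. Every other tag is eventually retired, and every token eventually enters $D$.

By (I1), all numbers outside $L_c$ have tags among $\ell_0,\ldots,\ell_i$. These tags have no successors, as $i<k$. By (I3), $U_{\ell_j}=L_c$ for all $j\le i$. The tag held by $M$ never decreases. So $M$ converges, and it conjectures only $\varnothing$ and then $L_c$.

By (I2) and the choice of $y$ in each restart, the values of $\sigma_i$ from then on converge to a computable informant for $L_c$. Hence $L_c$ is recursive. Each restart at $i$ adds a mind change of $N_e$ on this informant, so \emph{in this case $N_e$ does not learn $L_c$}.

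\emph{Case 2: there is a last epoch.} Then $L_c$ is finite. By (I1), all numbers outside $L_c$ carry one of the final tags $\ell_0,\ldots,\ell_n$. The tag $\ell_j$ has a successor exactly if $j$ is not live, and this successor is $\ell_{j+1}$. So $M$ moves upwards through these tags and converges to some $\ell_j$. By (I3), its conjectures are as described in (A).

The index $j$ is live, since otherwise a datum mentioning a large number would move $M$ on. Infinitely many numbers receive the tag $\ell_a$, and all but finitely many of them arrive as negative data after $(m,1)$. Hence $j\ge a$. By the definition of a position, $A_j=A_a$, and so $U_{\ell_j}=L_c$.

Finally, in both cases $U_0\ne\N$, and $M$ leaves tag $0$ only on a negative datum. This proves (A), and that $M$ learns $\CalL$.

\subsection*{Proof of (B)}
Let $N=N_e$ learn $\CalL$. Let $\rho$ be a locking sequence for $N$ on $\varnothing$, and let $c=\langle e,\rho\rangle$. As $N$ learns $L_c$, we are in Case 2. Take the setting of the last epoch.

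Let $i\le\min(n,k-1)$, where $n$ refers to the final position. By (I2), $\sigma_i$ is consistent with $L_c$, so $N(\sigma_i\xi)$ is defined for every datum $\xi$ of $L_c$. There is no further restart. Hence $N$ ignores at $\sigma_i$ every datum of $L_c$ that is $i$-admissible at all large stages. These include
\begin{itemize}
\item all positive data of $L_c$, and
\item all negative data of $L_c$, except those mentioning a token or a number with one of the tags $\ell_{i+1},\ldots,\ell_n$.
\end{itemize}
Moreover, every negative datum is ignored at $\rho$, and is therefore covered by $\sigma_i$.

Suppose that $a<k$. The tags $\ell_{a+1},\ldots,\ell_n$ are handed out at only finitely many stages. So $N$ ignores at $\sigma_a$ all data of $L_c$ except finitely many negative ones, and those are covered. Lemma~\ref{lem:hide}(2) gives $P_a=L_c=D'\cup A_a$. This proves (B1).

Suppose that there is no cut. Then $n\ge k-1$ and $L_c=D\cup A_a$. Let $X$ consist of the two data of $L_c$ that mention tokens. A negative member of $X$ is ignored at $\rho$ and a positive one at $\sigma_0$, so $X$ is covered by $\sigma_{k-1}$. Let $J$ list the other data of $L_c$. By Lemma~\ref{lem:hide}(1), $N$ conjectures $L_c$ on every sufficiently long initial segment $\tau$ of $\sigma_{k-1}J$. Such a $\tau$ is neutral. This proves (B2) and completes the proof of Lemma~\ref{lem:script}. \qed

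\section{Assembling the Maps}\label{sec:assemble}

\begin{proof}[Proof of Theorems~\ref{thm:map} and~\ref{thm:mapind}]
The equalities and inclusions follow from the implications in Section~\ref{sec:restrictions} and from Theorems~\ref{thm:syntactic} and~\ref{thm:indexable}. The following table lists, for each $\delta$, the minimal nodes of the left diagram in Figure~\ref{fig:maps} that do not lie at or below $\delta$.
\[
\begin{array}{l|l|l}
\delta&\text{not contained in }[\delta]&\text{reason}\\ \hline
\SMon&[\Conv],\ [\Mon],\ [\Caut]&\text{Lemma~\ref{lem:known}}\\
\Mon&[\Conv],\ [\Caut]&\text{Lemma~\ref{lem:known}}\\
\Caut&[\Conv],\ [\Mon]&\text{Lemma~\ref{lem:known}}\\
\Conv,\ \SDec,\ \SNU&[\SMon]&\text{Theorem~\ref{thm:smon}}\\
\WMon&[\Dec],\ [\Mon],\ [\Caut]&\text{Theorem~\ref{thm:wmon}}\\
\NU&[\WMon],\ [\Mon],\ [\Caut]&\text{Theorem~\ref{thm:nu}}\\
\Dec&[\NU],\ [\WMon],\ [\Mon],\ [\Caut]&\text{Theorems~\ref{thm:dec} and~\ref{thm:nu}}
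\end{array}
\]
All other non-inclusions follow by transitivity. Every separating class consists of recursive languages and has a total learner with the stated properties. The first four rows are witnessed by indexable families, and they yield all non-inclusions of the right diagram.
\end{proof}

\begin{remark}[Initial conjectures]\label{rem:initial}
The definitions in \cite{KKS20} let a learner output an index on the empty sequence as well. If this index is subject to the restrictions, both maps change in exactly one respect: $[\Conv]$ becomes a proper subset of $[\SDec]=[\SNU]$.

All our separations persist, because each of their learners starts in a state with a suitable conjecture. The learners of Section~\ref{sec:normal} stay weakly monotonic if they start with $\varnothing$. To keep them decisive or strongly decisive, we let them start with an infinite recursive set $H\neq\N$ outside $\CalL$. Such a set exists, since otherwise all recursive languages would be learnable from informant, contrary to \cite{Gol67}. Extend $\rho$ so that it is inconsistent with $H$. Spoil every guess whose sequence is consistent with $H$, and end it on the next datum. On an informant for a member of $\CalL$ there are only finitely many such guesses, and $H$ is never conjectured again.

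For strictness, consider the finite sets without $0$ together with the cofinite sets containing $0$. A learner can store all data under a wrong conjecture until the label of $0$ arrives, and then collect only the positive or only the negative data. This is strongly non-U-shaped. A conservative learner with initial conjecture $H$, however, ignores all data of $H$ at the empty sequence. If $H$ is infinite, take a locking sequence on $\varnothing$ and a nonzero $x\in H$ that it does not mention. By Lemma~\ref{lem:hide}(2), the learner fails on $\{x\}$. If $H$ is finite, it fails in the same way on some $\N\setminus\{x\}$.
\end{remark}

\begin{thebibliography}{JKMS16}

\bibitem[AKS18]{AKS18}
M.~Aschenbach, T.~K\"otzing, and K.~Seidel.
Learning from informants: Relations between learning success criteria.
arXiv:1801.10502, 2018.

\bibitem[Ang80]{Ang80}
D.~Angluin.
Inductive inference of formal languages from positive data.
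\emph{Information and Control}, 45:117--135, 1980.

\bibitem[BB75]{BB75}
L.~Blum and M.~Blum.
Toward a mathematical theory of inductive inference.
\emph{Information and Control}, 28:125--155, 1975.

\bibitem[BCM+08]{BCM08}
G.~Baliga, J.~Case, W.~Merkle, F.~Stephan, and R.~Wiehagen.
When unlearning helps.
\emph{Information and Computation}, 206:694--709, 2008.

\bibitem[CC13]{CC13}
L.~Carlucci and J.~Case.
On the necessity of U-shaped learning.
\emph{Topics in Cognitive Science}, 5:56--88, 2013.

\bibitem[CK10]{CK10}
J.~Case and T.~K\"otzing.
Strongly non-U-shaped learning results by general techniques.
In \emph{Proceedings of COLT}, pages 181--193, 2010.

\bibitem[CM08]{CM08}
J.~Case and S.~Moelius.
U-shaped, iterative, and iterative-with-counter learning.
\emph{Machine Learning}, 72:63--88, 2008.

\bibitem[CM11]{CM11}
J.~Case and S.~Moelius.
Optimal language learning from positive data.
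\emph{Information and Computation}, 209:1293--1311, 2011.

\bibitem[Gol67]{Gol67}
E.~Gold.
Language identification in the limit.
\emph{Information and Control}, 10:447--474, 1967.

\bibitem[Jan91]{Jan91}
K.~P. Jantke.
Monotonic and nonmonotonic inductive inference of functions and patterns.
In \emph{Nonmonotonic and Inductive Logic}, pages 161--177, 1991.

\bibitem[JKMS16]{JKMS16}
S.~Jain, T.~K\"otzing, J.~Ma, and F.~Stephan.
On the role of update constraints and text-types in iterative learning.
\emph{Information and Computation}, 247:152--168, 2016.

\bibitem[JLZ07]{JLZ07}
S.~Jain, S.~Lange, and S.~Zilles.
Some natural conditions on incremental learning.
\emph{Information and Computation}, 205:1671--1684, 2007.

\bibitem[KKS20]{KKS20}
A.~Khazraei, T.~K\"otzing, and K.~Seidel.
Learning half-spaces and other concept classes in the limit with iterative learners.
arXiv:2010.03227, 2020.

\bibitem[KP14]{KP14}
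T.~K\"otzing and R.~Palenta.
A map of update constraints in inductive inference.
In \emph{Algorithmic Learning Theory}, pages 40--54, 2014.

\bibitem[LZ92]{LZ92}
S.~Lange and T.~Zeugmann.
Types of monotonic language learning and their characterization.
In \emph{Proceedings of COLT}, pages 377--390, 1992.

\bibitem[LZ96]{LZ96}
S.~Lange and T.~Zeugmann.
Incremental learning from positive data.
\emph{Journal of Computer and System Sciences}, 53:88--103, 1996.

\bibitem[OSW82]{OSW82}
D.~Osherson, M.~Stob, and S.~Weinstein.
Learning strategies.
\emph{Information and Control}, 53:32--51, 1982.

\bibitem[OSW86]{OSW86}
D.~Osherson, M.~Stob, and S.~Weinstein.
\emph{Systems that Learn}.
MIT Press, 1986.

\bibitem[Rog67]{Rog67}
H.~Rogers.
\emph{Theory of Recursive Functions and Effective Computability}.
McGraw-Hill, 1967.

\bibitem[Wie76]{Wie76}
R.~Wiehagen.
Limes-Erkennung rekursiver Funktionen durch spezielle Strategien.
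\emph{Elektronische Informationsverarbeitung und Kybernetik}, 12:93--99, 1976.

\bibitem[Wie91]{Wie91}
R.~Wiehagen.
A thesis in inductive inference.
In \emph{Nonmonotonic and Inductive Logic}, pages 184--207, 1991.

\end{thebibliography}

\end{document}
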